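# Projecting Gaussian Polynomial Threshold Functions Back Onto the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian lift of Klivans and Kothari turns a function on the hypercube into a function on Gaussian space that reads only the signs of the coordinates. We study its adjoint, which averages a function over each orthant. We prove that if $f$ is any $[-1,1]$-valued function of $r$ real polynomials of degree $d$, then the orthant averages of $f$ have Fourier weight at most $2^{O(r)-\Omega(t/d)}$ on degrees $t$ and above, in every dimension.

In particular, the parity of the signs of $m$ independent standard Gaussians has correlation $2^{-\Omega(m/d)}$ with every bounded function of at most $cm/d$ polynomials of degree $d$, for an absolute constant $c>0$. The number of polynomials is optimal up to the constant, and the exponent is optimal up to a factor $O(\sqrt{\log 2d})$. We also show that when the labels depend only on the signs, degree $d$ polynomial threshold functions can be agnostically learned on the Gaussian distribution in time $n^{O(d\log(1/\epsilon))}$. If sparse parities with noise are hard and $\epsilon\le c/d$, this exponent is optimal up to the same factor.

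The proof uses the dimension of a space of shifted partial derivatives to show that a function of few polynomials has few local frequencies.

**Keywords and phrases** Gaussian lift, polynomial threshold functions, correlation bounds, Fourier concentration, agnostic learning

## 1 Introduction

Klivans and Kothari [12] transferred hardness of learning from the hypercube to Gaussian space by a simple device: multiply each bit of an example by an independent half-normal and keep the label. A function $g$ on $\{-1,1\}^n$ becomes its *Gaussian lift* $g^\gamma(x)=g(\mathsf{sign}(x_1),\dots,\mathsf{sign}(x_n))$. By lifting noisy sparse parities, they obtained a conditional lower bound of $n^{\Omega(\log(1/\epsilon))}$ for agnostically learning halfspaces.

The logarithm comes from a striking calculation. On the hypercube, for odd $m$, the majority and the parity of $m$ bits have correlation $\Theta(1/\sqrt m)$. In Gaussian space, $\mathsf{sign}(x_1+\dots+x_m)$ and the lifted parity have correlation only $2^{-\Theta(m)}$ [12, Lemma 7]. This paper shows that the collapse is a general law. Majority can be replaced by any bounded function of a few low-degree polynomials, and parity by any bounded function of pure high degree.

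### 1.1 The Adjoint of the Gaussian Lift

For a bounded $f:\mathbb R^n\to\mathbb R$, define its *sign projection* $f^\downarrow:\{-1,1\}^n\to\mathbb R$ by
$$f^\downarrow(s)=\mathbb E_{x\sim\gamma}[\,f(x)\mid \mathsf{sign}(x)=s\,],$$
where $\gamma$ is the standard Gaussian distribution. Then $\langle f,g^\gamma\rangle=\langle f^\downarrow,g\rangle$ for every $g$. So $f^\downarrow$ determines how well $f$ performs on every learning problem that the lift can produce.

Let $\mathcal F_{r,d}$ be the class of functions
$$f(x)=\phi(p_1(x),\dots,p_r(x)),$$
where the $p_i$ are real polynomials of degree at most $d$ and $\phi:\mathbb R^r\to[-1,1]$ is Borel. We assume nothing about the coefficients of the $p_i$ or the regularity of $\phi$. The class $\mathcal F_{1,d}$ contains the degree $d$ polynomial threshold functions (PTFs) $\mathsf{sign}(p)$, and $\mathcal F_{r,d}$ contains every Boolean combination of $r$ of them.

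### 1.2 Our Results

The calculation in [12] concerns one Fourier coefficient of the sign projection of one halfspace. We ask about the whole spectrum.

▶ **Question 1.** *How fast does the Fourier spectrum of the sign projection of a degree $d$ PTF decay?*

A PTF can require degree polynomial in $1/\epsilon$ for an $\epsilon$-approximation, and a member of $\mathcal F_{1,1}$ can require arbitrarily high degree. Their projections behave very differently.

▶ **Theorem 1** (See Theorem 9 for details)**.** *There are absolute constants $C,c>0$ such that for all $n,r,d\ge1$, all $f\in\mathcal F_{r,d}$ and all $t\ge 0$,*
$$\sum_{|U|\ge t}\widehat{f^\downarrow}(U)^2\le 2^{Cr-ct/d}.$$
*Hence $f^\downarrow$ is within $\epsilon$ in $L^2$ of a polynomial of degree $O(d(r+\log(1/\epsilon)))$.*

Looking at a single coefficient gives a correlation bound for the lifted parity $\chi^\gamma(x)=\prod_{i\le m}\mathsf{sign}(x_i)$. It remains nontrivial until $d$ is linear in $m$.

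▶ **Theorem 2** (See Corollary 10 and Lemma 11 for details)**.** *There are absolute constants $C,c>0$ such that every $f\in\mathcal F_{r,d}$ satisfies $|\langle f,\chi^\gamma\rangle|\le 2^{Cr-cm/d}$, while some degree $d$ PTF satisfies*
$$\langle f,\chi^\gamma\rangle\ge c\,d^{-1/2}\exp\big(-Cm\sqrt{\log 2d}/d\big).$$

Thus a small constant times $m/d$ polynomials, even when read to infinite precision, reveal almost nothing about the parity of the signs. On the other hand, $\lceil m/d\rceil$ monomials determine it.

We next turn to learning. Call a distribution on labeled examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ *lifted* if $x\sim\gamma$ and the law of $y$ given $x$ depends only on $\mathsf{sign}(x)$. These are exactly the distributions obtained by lifting uniform examples with arbitrary labels.

▶ **Question 2.** *Could lifting some other hard problem on the hypercube give a better lower bound than lifting sparse parities?*

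For halfspaces, and for PTFs of any fixed degree, it could improve only the constant in the exponent.

▶ **Theorem 3** (See Theorems 12 and 13 for details)**.** *On lifted distributions, the Boolean valued functions in $\mathcal F_{r,d}$ are agnostically learnable to excess error $\epsilon$ in time $n^{O(d(r+\log(1/\epsilon)))}$. If learning $k$-sparse parities with constant noise requires time $n^{\Omega(k)}$, then for fixed $r$, $d$ and $\epsilon\le c/d$ the task requires time $n^{\Omega(d(r+\log(1/\epsilon)/\sqrt{\log 2d}))}$.*

Question 3 of [12] asks whether Gaussian halfspaces can be agnostically learned in time $n^{O(\log(1/\epsilon))}$. For unrestricted labels there is now strong evidence that they cannot [6, 7, 18]. Theorem 3 says that they can on every instance that the lift generates.

### 1.3 Our Techniques

For a linear form $p$, the function $e^{\mathrm ip}$ factors over the coordinates, so its correlations can be computed one coordinate at a time. For higher degree, the standard substitute is to apply Cauchy–Schwarz about $d$ times, which divides the exponent by $2^d$. We avoid this loss as follows.

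We split the coordinates into $k\approx t/d$ random blocks and move each block along a random circle. Circles were used to study Gaussian PTFs by Kane [9], and random blocks to study halfspaces by Peres [15]. On the resulting $k$-dimensional torus, $f$ is a function of $r$ trigonometric polynomials of degree $d$.

The main step (Lemma 6) shows that such a function has few local frequencies. We fix a large constant $B$ and consider $(2B+1)^k$ frequency windows. The local Fourier coefficients of a general bounded function can have absolute sum about $B^{k/2}$. For ours, the sum is on average at most $48^k$ times a factor independent of $k$. To prove this, we place the local coefficients on the block diagonal of a matrix whose rows come from derivatives of $f$ multiplied by characters. The chain rule bounds the rank of this matrix and Parseval's identity bounds its Frobenius norm. Together they bound its trace norm.

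The lift of a high-degree function has the opposite behavior. Along the circles it changes at random times, so all its local Fourier coefficients are small. A fourth moment calculation makes this precise, and Hölder's inequality finishes the proof.

The rank bound is the familiar count of shifted partial derivatives [10], closely related to Bernstein's dimension count for holonomic modules [3]. Comparing rank, trace and Frobenius norm is also a standard tool [1], and was combined with shifted partial derivatives in [11] to prove arithmetic formula lower bounds. Our contribution is to use these ideas to control local Fourier coefficients.

### 1.4 Related Work

The closest result is Lemma 7 of [12], described above. For general PTFs, Kane's noise sensitivity theorem [9] bounds the Hermite weight above degree $t$ by $O(d/\sqrt t)$. The same bound follows for the Fourier tail of $f^\downarrow$, but it decays only polynomially. We know of no earlier exponential tail bound for sign projections of PTFs.

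For unrestricted labels, degree $d$ PTFs are agnostically learnable on the Gaussian distribution in time $n^{\tilde O(d^2/\epsilon^2)}$; see [16] and the sandwiching polynomials of [5]. This nearly matches the statistical query lower bound of [6]. The lattice-based lower bounds for halfspaces in [7, 18] do not use the lift.

On the hypercube, Cauchy–Schwarz arguments [2, 19] give exponentially small correlation with polynomials of degree below about $\log n$. Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [4] recently passed that barrier, using a different dimension argument for the XOR of majorities; see also [13]. The lifted parity is the limit of that function as the blocks grow. Their results concern Boolean valued polynomials over any field and functions of polynomials over finite fields. They do not cover thresholds of real polynomials. Conversely, our argument needs a continuous domain and gives no correlation bound for PTFs on the hypercube.

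Theorem 1 has the same form as the Fourier tail bounds for constant-depth circuits [14, 17], and we pass from it to an algorithm by $L^1$ regression [8].

## 2 Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We set $\mathsf{sign}(0)=1$ and apply $\mathsf{sign}$ to vectors coordinatewise. Norms and inner products of functions use the Gaussian distribution on $\mathbb R^n$ and the uniform probability measure on the hypercube and the torus.

**Fourier Analysis on $\{-1,1\}^n$:** We write $\chi_U(s)=\prod_{j\in U}s_j$ and $\hat F(U)=\langle F,\chi_U\rangle$. For $I\subseteq[n]$ and $\rho\in[0,1]$, the noise operator on $I$ multiplies $\hat F(U)$ by $\rho^{|U\cap I|}$. It is an averaging operator, so it does not increase the sup norm.

**Fourier Analysis on the Torus:** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\xi\in\mathbb Z^k$, put $e_\xi(\theta)=e^{\mathrm i\xi\cdot\theta}$ and $\hat f(\xi)=\int fe_{-\xi}$. Let $D_i=-\mathrm i\,\partial/\partial\theta_i$, so that $D_ie_\xi=\xi_ie_\xi$. A trigonometric polynomial has degree at most $d$ if its spectrum lies in $\{\|\xi\|_1\le d\}$.

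▶ **Definition 4.** $\mathcal T_{r,d}$ is the class of functions $\phi(P_1,\dots,P_r)$ on a torus, where the $P_i$ are real trigonometric polynomials of degree at most $d$ and $\phi:\mathbb R^r\to[-1,1]$ is Borel.

This class is closed under fixing variables. For $u\in\mathbb R^k$ let
$$\Lambda(u)=\prod_i\max(0,1-|u_i|),\qquad \operatorname{sinc}(u)=\prod_i\frac{\sin u_i}{u_i}.$$
The integer translates of $\Lambda$ sum to $1$. For a positive integer $N$, multiplying $\hat f(\xi)$ by $\Lambda(\xi/N)$ is convolution with the Fejér kernel, and is a contraction on every $L^p$.

▶ **Fact 1.** *Let $\mu$ be a power series with nonnegative coefficients and $\mu(1)<\infty$. If $g$ has spectrum in $[-A,A]^k$, then multiplying each $\hat g(\xi)$ by $\prod_i\mu(\xi_i/A)$ increases $\|g\|_p$ by a factor of at most $\mu(1)^k$, for $1\le p\le\infty$.*

This follows by applying Bernstein's inequality $\|D_ig\|_p\le A\|g\|_p$ [20, Chapter X] to each term of the series.

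**Parameters:** Sections 3 and 4 use a positive integer $B$ and the quantities
$$L=2B+1,\qquad \Delta=2L^2,\qquad A=\Delta d,\qquad b=AB^{3/4}.$$
Note that $A\ge18$. In the proof of Theorem 9 we fix $B$ to be a large absolute constant. Before that point, $C$ never depends on $B$.

## 3 Functions of Few Polynomials Have Few Local Frequencies

In this section we work on $\mathbb T^k$. We show that a function of bounded frequency that correlates with a member of $\mathcal T_{r,d}$ must correlate with characters on small boxes. The polynomial structure is used only in the following count.

▶ **Lemma 5** (Shifted Derivatives)**.** *Let $f=\phi(P_1,\dots,P_r)\in\mathcal T_{r,d}$ with $\phi$ smooth. The functions $e_{-a}D^\beta f$, for $a\in\{0,\dots,A-1\}^k$ and $\|\beta\|_1\le\Delta k$, span a space of dimension at most $(45A)^k(\Delta+1)^r$.*

**Proof.** By the chain rule, each of these functions has the form
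$$\sum_{\|\kappa\|_1\le\Delta k}(\partial^\kappa\phi)(P_1,\dots,P_r)\cdot Q_\kappa,$$
where each $Q_\kappa$ is a trigonometric polynomial of degree at most $\Delta kd+Ak=2Ak$. Such polynomials form a space of dimension at most $2^k\binom{2Ak+k}{k}\le(6eA)^k$. By the binomial theorem, the number of multi-indices $\kappa$ is
$$\binom{\Delta k+r}{r}\le\Delta^r(1+1/\Delta)^{\Delta k+r}\le e^k(\Delta+1)^r.$$
Multiply the two bounds and use $6e^2<45$. ◀

Let $\mathcal L=\{-B,\dots,B\}^k$. For $\ell\in\mathcal L$, define the trigonometric polynomial
$$f_\ell=\sum_{\|\nu\|_\infty<A}\frac{\Lambda(\nu/A)}{\operatorname{sinc}(\nu/A)}\,\hat f(A\ell+\nu)\,e_\nu .$$
One should think of $f_\ell(\theta)$ as the Fourier coefficient of $f$ at frequency $A\ell$ on a box of side about $1/A$ around $\theta$. The division by $\operatorname{sinc}$ is a convenience for Lemma 7.

▶ **Lemma 6** (Few Local Frequencies)**.** *For every $f\in\mathcal T_{r,d}$ we have $\|f_\ell\|_\infty\le2^k$ for all $\ell$, and*
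$$\sum_{\ell\in\mathcal L}\|f_\ell\|_1\le48^k(\Delta+1)^{r/2}.$$

**Proof.** Without the division by $\operatorname{sinc}$, the function $f_\ell$ would be a Fejér mean of $e_{-A\ell}f$, and so bounded by $1$. The series $u/\sin u=\prod_{j\ge1}(1-u^2/(\pi j)^2)^{-1}$ has nonnegative coefficients, and $1/\sin1<2$. Fact 1 gives the first bound.

The second bound involves only finitely many Fourier coefficients of $f$. We may therefore assume that $\phi$ is smooth, since smooth $[-1,1]$-valued functions approximate $\phi$ in $L^1$ of the law of $(P_1,\dots,P_r)$. Let
$$q(u)=\prod_{i=1}^k(1-u_i^2/L^2)^{L^2}.$$
This polynomial has degree $\Delta k$ and satisfies $0\le q(u)\le e^{-\|u\|_2^2}$ on $[-L,L]^k$. Define a square matrix $M$, indexed by $\mathcal L\times\{0,\dots,A-1\}^k$, by
$$M_{(j,a),(\ell,a')}=q(\xi/A-j)\,\hat f(\xi),\qquad\text{where }\xi=A\ell+a-a'.$$

*Rank.* Row $(j,a)$ lists the Fourier coefficients of the function $e_{-a}\cdot q(D/A-j)f$ at the frequencies $A\ell-a'$. These functions all lie in the space of Lemma 5, so
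$$\operatorname{rank}M\le(45A)^k(\Delta+1)^r.\tag{1}$$

*Frobenius norm.* The number of pairs $(a,a')$ with $a-a'=\nu$ is $A^k\Lambda(\nu/A)$. Hence
$$\|M\|_F^2=A^k\sum_\xi|\hat f(\xi)|^2\sum_{\ell\in\mathcal L}\Lambda(\xi/A-\ell)\sum_{j\in\mathcal L}q(\xi/A-j)^2.$$
The sum over $\ell$ is at most $1$, and it vanishes unless $\|\xi/A\|_\infty\le B+1$. For such $\xi$, every point $\xi/A-j$ lies in $[-L,L]^k$. For all real $u$ we have $\sum_{j\in\mathbb Z}e^{-2(u-j)^2}\le1+\sqrt{\pi/2}<3$. Parseval's identity now gives
$$\|M\|_F^2\le(3A)^k.\tag{2}$$

*Diagonal blocks.* Let $w_{\ell,\theta}$ be the vector whose $(\ell,a)$ entry is $e_{-a}(\theta)$ and whose $(j,a)$ entries vanish for $j\ne\ell$. Then $w_{\ell,\theta}^*Mw_{\ell,\theta}=A^k\tilde f_\ell(\theta)$, where
$$\tilde f_\ell=\sum_\nu\Lambda(\nu/A)\,q(\nu/A)\,\hat f(A\ell+\nu)\,e_\nu.$$
By orthogonality of characters, $\sum_\ell\int|w_{\ell,\theta}^*y|^2\,d\theta=\|y\|^2$ for every vector $y$. Take a singular value decomposition $M=\sum_h\sigma_hy_hz_h^*$ with unit vectors $y_h,z_h$. Two applications of Cauchy–Schwarz give
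$$A^k\sum_\ell\|\tilde f_\ell\|_1\le\sum_h\sigma_h\sum_\ell\int|w_{\ell,\theta}^*y_h|\,|z_h^*w_{\ell,\theta}|\,d\theta\le\sum_h\sigma_h\le\sqrt{\operatorname{rank}M}\;\|M\|_F.$$
By (1) and (2), $\sum_\ell\|\tilde f_\ell\|_1\le12^k(\Delta+1)^{r/2}$.

Finally, $f_\ell$ is obtained from $\tilde f_\ell$ by the multiplier of Fact 1 with
$$\mu(u)=(1-u^2/L^2)^{-L^2}\cdot\frac{u}{\sin u}.$$
This series has nonnegative coefficients. Since $L\ge3$, we have $\mu(1)\le(9/8)^9/\sin1<4$. ◀

For a function $G$ on $\mathbb T^k$, define
$$W_\ell G(\theta)=\mathbb E_v[\,G(\theta+v)\,e_{A\ell}(v)\,],\qquad v\text{ uniform in }[-1/A,1/A]^k.$$
This is a convolution operator, and it multiplies $\hat G(\xi)$ by $\operatorname{sinc}(\xi/A+\ell)$.

▶ **Lemma 7** (Correlation Implies Local Linear Correlation)**.** *If $f\in\mathcal T_{r,d}$ and $G$ has spectrum in $[-AB,AB]^k$, then*
$$\Big|\int fG\Big|\le48^k(\Delta+1)^r\Big(\sum_{\ell\in\mathcal L}\|W_\ell G\|_4^4\Big)^{1/4}.$$

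**Proof.** On $[-AB,AB]^k$ we have $\sum_{\ell\in\mathcal L}\Lambda(\xi/A-\ell)=1$. Therefore
$$\int fG=\sum_\ell\sum_\nu\Lambda(\nu/A)\,\hat f(A\ell+\nu)\,\hat G(-A\ell-\nu)=\sum_\ell\int e_{A\ell}\,f_\ell\cdot W_\ell G.$$
Apply Hölder's inequality jointly in $(\ell,\theta)$ with exponents $4/3$ and $4$. By Lemma 6, the first factor is
$$\Big(\sum_\ell\int|f_\ell|^{4/3}\Big)^{3/4}\le\Big(2^{k/3}\sum_\ell\|f_\ell\|_1\Big)^{3/4}\le48^k(\Delta+1)^r.\qquad◀$$

## 4 The Fourier Tail of the Sign Projection

We first bound the Fourier weight of $f^\downarrow$ on sets that meet each of $k$ given blocks in about $b$ elements. Choosing the blocks at random will then give Theorem 1. As a smooth indicator of "about $b$" we use
$$\psi(u)=e^{-u/b}(1-e^{-u/b})^4,\qquad u\ge0.$$

▶ **Lemma 8.** *Let $f\in\mathcal F_{r,d}$ and $F=f^\downarrow$. For all $k\ge1$ and all disjoint $I_1,\dots,I_k\subseteq[n]$,*
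$$\sum_U\hat F(U)^2\prod_{i=1}^k\psi(|U\cap I_i|)\le(CB^{-1/16})^k(\Delta+1)^r.$$

**Proof.** Let $T_i$ be the noise operator on $I_i$ with $\rho=e^{-1/b}$, and put $h=\prod_iT_i(1-T_i)^4F$. Since $|F|\le1$,
$$\hat h(U)=\hat F(U)\prod_i\psi(|U\cap I_i|),\qquad\|h\|_\infty\le16^k.$$
The quantity to be bounded is $\langle F,h\rangle=\langle f,h^\gamma\rangle$.

Polar coordinates in the plane let us write a standard Gaussian vector as $x_j=R_j\cos\alpha_j$. Here $R_j>0$, and $\alpha$ is uniform in $\mathbb T^n$ and independent of $R$. For $\theta\in\mathbb T^k$ define
$$x_j(\theta)=\begin{cases}R_j\cos(\alpha_j+\theta_i)&\text{if }j\in I_i,\\ R_j\cos\alpha_j&\text{if $j$ is in no block.}\end{cases}$$
Put
$$s(\theta)=\mathsf{sign}(x(\theta)),\qquad G(\theta)=h(s(\theta)),\qquad f_*(\theta)=f(x(\theta)).$$
For each fixed $(R,\alpha)$, the function $f_*$ belongs to $\mathcal T_{r,d}$. The law of the random function $G$ is invariant under translations of $\theta$. Since $x(\theta)\sim\gamma$ for each fixed $\theta$,
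$$\langle f,h^\gamma\rangle=\mathbb E\int f_*G.\tag{3}$$

Let $N=AB$, and let $K_i$ be the Fejér operator in the variable $\theta_i$, with multiplier $\max(0,1-|\xi_i|/N)$. We need two properties of $G$. The first is that it has little mass at frequencies too high for Lemma 7.

▶ **Claim 1** (High Frequencies)**.** *For every $J\subseteq[k]$, $\ \mathbb E\,\big\|\prod_{i\in J}(1-K_i)G\big\|_2^2\le(3B^{-1/4})^{|J|}$.*

**Proof of Claim.** The processes $s_j(\cdot)$ are independent and have mean zero. For $j\in I_i$ and $|v_i|\le\pi$ we have $\mathbb E[s_j(0)s_j(v)]=1-2|v_i|/\pi$. Hence
$$\mathbb E[G(0)G(v)]=\sum_U\hat h(U)^2\prod_i(1-2|v_i|/\pi)^{|U\cap I_i|}.$$
Let $\omega_u(\zeta)$, for $\zeta\in\mathbb Z$, be the Fourier coefficients of $(1-2|v|/\pi)^u$ on $\mathbb T$. Then $\omega_1(\zeta)$ equals $4/(\pi\zeta)^2$ for odd $\zeta$ and $0$ otherwise. So $\omega_1$ and its convolution powers $\omega_u$ are probability distributions. By translation invariance,
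$$\mathbb E|\hat G(\xi)|^2=\sum_U\hat h(U)^2\prod_i\omega_{|U\cap I_i|}(\xi_i).$$

The multiplier of $1-K_i$ is $\min(1,|\xi_i|/N)$. The elementary inequality $\min(1,y^2)\le7(1-\operatorname{sinc}y)$ gives
$$\sum_\zeta\omega_u(\zeta)\min(1,\zeta^2/N^2)\le7\,\mathbb E_{v\in[0,1/N]}\big[1-(1-2v/\pi)^u\big]\le\frac{3u}{N}.$$
Thus each $i\in J$ contributes a factor of at most $\sup_u\psi(u)^2\cdot3u/N\le3b/N=3B^{-1/4}$. Each other block contributes at most $1$, and $\sum_U\hat F(U)^2\le1$. ◀

The second property is that the local Fourier coefficients of $G$ are small. For $J\subseteq[k]$ and $\ell\in\mathbb Z^J$, we let $W_\ell$ act only on the variables in $J$.

▶ **Claim 2** (Local Coefficients)**.** *For every $J\subseteq[k]$ and $\ell\in\mathbb Z^J$, $\ \mathbb E\|W_\ell G\|_4^4\le C^kB^{-3|J|/2}$.*

**Proof of Claim.** Let $v^1,\dots,v^4$ be independent and uniform in $[-1/A,1/A]^J$, extended by zero outside $J$. Expanding the fourth power and using translation invariance,
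$$\mathbb E\|W_\ell G\|_4^4\le\mathbb E_{v^1,\dots,v^4}\Big|\mathbb E_\alpha\prod_{a=1}^4G(v^a)\Big|.\tag{4}$$

Fix the four points. For each $i\in J$, sort their $i$-th coordinates, which are almost surely distinct, as $\tau_{i1}<\tau_{i2}<\tau_{i3}<\tau_{i4}$. Define the outer gaps
$$g_i=\tau_{i2}-\tau_{i1},\qquad g_i'=\tau_{i4}-\tau_{i3}.$$
We say that the index $a$ *owns* $g_i$ if $v^a_i=\tau_{i1}$, and owns $g_i'$ if $v_i^a=\tau_{i4}$. Each gap has exactly one owner, and each index owns at most one gap in each block. Note that $\tau_{i4}-\tau_{i1}\le2/A\le1/9$.

Let $j\in I_i$ with $i\in J$. The function $\tau\mapsto\cos(\alpha_j+\tau)$ has exactly one zero $z_j$ in the interval $[\tau_{i2}-1,\tau_{i2}-1+\pi)$, and $z_j$ is uniform there. Adding $\pi$ to $\alpha_j$ preserves $z_j$ and reverses all signs. So the sign at $\tau_{i2}$ is uniform and independent of $z_j$. Give $j$ one of four types:

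- *left* if $z_j\in[\tau_{i2}-1,\tau_{i2})$;
- *middle* if $z_j\in[\tau_{i2},\tau_{i3})$;
- *right* if $z_j\in[\tau_{i3},\tau_{i3}+1)$;
- *far* otherwise.

Condition on the type of each such $j$ and on its sign at $\tau_{i2}$. Condition also on $\alpha_j$ for all remaining $j$.

The signs at $\tau_{i2}$ and $\tau_{i3}$ are now determined. The sign of $j$ at $\tau_{i1}$ can differ from its sign at $\tau_{i2}$ only if $j$ is left, and it then differs with probability $g_i$. Likewise, its sign at $\tau_{i4}$ can differ from its sign at $\tau_{i3}$ only if $j$ is right, and it then differs with probability $g_i'$. These flips are independent, and each one affects $G(v^a)$ only for the owner $a$ of the corresponding gap. Therefore $G(v^1),\dots,G(v^4)$ are conditionally independent.

The conditional mean of $G(v^a)$ is
$$Y_a=\sum_U\hat h(U)\,\chi_U(s^a)\prod_{j\in U}\lambda^a_j.$$
Here $s^a$ is the value of $s$ at the point obtained from $v^a$ by replacing any coordinate $\tau_{i1}$ with $\tau_{i2}$ and any coordinate $\tau_{i4}$ with $\tau_{i3}$. For $j\in I_i$, the factor $\lambda_j^a$ equals $1-2g_i$ if $j$ is left and $a$ owns $g_i$, and it equals $1-2g'_i$ if $j$ is right and $a$ owns $g_i'$. In all other cases it equals $1$.

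The vector $s^a$ is uniform and independent of the types, and the types are independent of each other. If $a$ owns a gap $g$ in the block of $j$, then, since $g\le1/9$,
$$\mathbb E[(\lambda_j^a)^2]=1-\frac{4g(1-g)}{\pi}\le e^{-g}.$$
For all $u\ge0$ we also have
$$\psi(u)^2e^{-gu}\le(u/b)^8e^{-(u/b)(1+bg)}\le8!\,(1+bg)^{-8}.$$
Parseval's identity in $s^a$ now gives
$$\mathbb E[Y_a^2]\le\prod_{g\text{ owned by }a}8!\,(1+bg)^{-8}.$$
Since $|Y_a|\le16^k$, conditional independence and Hölder's inequality yield
$$\Big|\mathbb E_\alpha\prod_aG(v^a)\Big|=\Big|\mathbb E\prod_aY_a\Big|\le\prod_a\big(16^{2k}\,\mathbb E[Y_a^2]\big)^{1/4}\le C^k\prod_{i\in J}(1+bg_i)^{-2}(1+bg_i')^{-2}.$$

It remains to average over the four points. The pairs $(g_i,g_i')$ are independent across $i$. The sorted coordinates have density $24(A/2)^4$, and $(\tau_{i2},\tau_{i3})$ ranges over a set of area at most $2/A^2$. So each pair has density at most $3A^2$. As $\int_0^\infty(1+bg)^{-2}dg=1/b$, the right side of (4) is at most $C^k(3A^2/b^2)^{|J|}$. Finally, $A^2/b^2=B^{-3/2}$. ◀

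We return to (3). Write
$$G=\sum_{J\subseteq[k]}G_J,\qquad G_J=\prod_{i\in J}K_i\prod_{i\notin J}(1-K_i)\,G.$$
If $|J|<k/2$, we use $|f_*|\le1$ and apply Claim 1 to the complement of $J$:
$$\mathbb E\Big|\int f_*G_J\Big|\le\mathbb E\|G_J\|_2\le(3B^{-1/4})^{(k-|J|)/2}\le C^kB^{-k/16}.$$

If $|J|\ge k/2$, we fix the variables outside $J$. As a function of the variables in $J$, $G_J$ has spectrum in $[-AB,AB]^J$, so Lemma 7 applies on $\mathbb T^J$. Averaging over the fixed variables and over $(R,\alpha)$ by Jensen's inequality,
$$\mathbb E\Big|\int f_*G_J\Big|\le48^k(\Delta+1)^r\Big(\sum_{\ell\in\{-B,\dots,B\}^J}\mathbb E\|W_\ell G_J\|_4^4\Big)^{1/4}.$$
Convolutions commute, so $\|W_\ell G_J\|_4\le2^k\|W_\ell G\|_4$. By Claim 2, the right side is at most
$$C^k(\Delta+1)^r\big((3B)^{|J|}B^{-3|J|/2}\big)^{1/4}\le C^k(\Delta+1)^rB^{-k/16}.$$
Summing over the $2^k$ sets $J$ proves the lemma. ◀

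▶ **Theorem 9** (Exponential Fourier Tail)**.** *There are absolute constants $C,c>0$ such that for all $n,r,d\ge1$, all $f\in\mathcal F_{r,d}$ on $\mathbb R^n$ and all $t\ge0$,*
$$\sum_{|U|\ge t}\widehat{f^\downarrow}(U)^2\le2^{Cr-ct/d}.$$

**Proof.** Let $F=f^\downarrow$ and $k\ge1$, and take $B$ large enough that $b\ge32$. Assign each coordinate independently and uniformly to one of $2k$ blocks $I_1,\dots,I_{2k}$.

Fix $U$ with $2kb\le|U|<2(k+1)b$. Each $|U\cap I_i|$ has mean in $[b,2b]$ and variance at most $2b$. Call block $i$ *good* if $|U\cap I_i|\in[b/2,3b]$. By Chebyshev's inequality, a block fails to be good with probability at most $8/b\le1/4$. By Markov's inequality, at least $k$ blocks are good with probability at least $1/2$. By symmetry and a union bound, the first $k$ blocks are all good with probability at least $\frac12\binom{2k}{k}^{-1}\ge4^{-k}$.

On $[b/2,3b]$ we have $\psi\ge c_0:=e^{-3}(1-e^{-1/2})^4$. Apply Lemma 8 to the first $k$ blocks and average over the assignment. All terms on its left side are nonnegative, so
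$$\sum_{2kb\le|U|<2(k+1)b}\hat F(U)^2\le\big(4CB^{-1/16}/c_0\big)^k(\Delta+1)^r.$$
Now fix $B$ to be an absolute constant for which the right side is at most $2^{-k}(\Delta+1)^r$. This bound also holds trivially for $k=0$. Summing over $k\ge\lfloor t/(2b)\rfloor$ gives
$$\sum_{|U|\ge t}\hat F(U)^2\le4(\Delta+1)^r\,2^{-t/(2b)}.$$
Since $\Delta=O(1)$ and $b=O(d)$, the theorem follows. ◀

The proof used the Gaussian distribution only through the representation $x_j=R_j\cos\alpha_j$. A uniform variable on $[-1,1]$ has this form too, because it is distributed as one coordinate of a uniform point on the unit sphere in $\mathbb R^3$. Every symmetric unimodal density is a scale mixture of uniform ones. So Theorem 9 holds, with the same constants, when $\gamma$ is replaced by any product of symmetric unimodal densities.

### 4.1 Correlation With the Lifted Parity

▶ **Corollary 10.** *Suppose that $g:\{-1,1\}^n\to[-1,1]$ has $\hat g(U)=0$ for all $|U|<m$. Then $|\langle f,g^\gamma\rangle|\le2^{Cr-cm/d}$ for every $f\in\mathcal F_{r,d}$. In particular, if $|S|=m\ge1$ and $p_1,\dots,p_r$ have degree at most $d$, then the laws of $(p_1(x),\dots,p_r(x))$ given $\chi_S^\gamma(x)=1$ and given $\chi_S^\gamma(x)=-1$ are within total variation distance $2^{Cr-cm/d}$.*

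**Proof.** Apply Cauchy–Schwarz and Theorem 9 to $\langle f,g^\gamma\rangle=\sum_{|U|\ge m}\widehat{f^\downarrow}(U)\hat g(U)$. The total variation distance is the supremum of $\langle\phi(p_1,\dots,p_r),\chi_S^\gamma\rangle$ over Borel $\phi$ with $|\phi|\le1$. ◀

A single PTF comes close to this bound.

▶ **Lemma 11.** *For all $m,d\ge1$, there is a PTF $f$ of degree at most $d$ on $\mathbb R^m$ with*
$$\langle f,\chi^\gamma\rangle\ge c\,d^{-1/2}\exp\big(-Cm\sqrt{\log2d}/d\big).$$

**Proof.** Let $T=\sqrt{2\ln2d}$ and $\delta=d^{-1/2}$. For an odd univariate polynomial $u$ and a standard Gaussian $z$, put
$$\varphi(\lambda)=\mathbb E\,\sin\big(\lambda\,\mathsf{sign}(z)\,u(z)\big).$$
We first find such a $u$ of degree at most $d$ with
$$\varphi(\lambda)\ge e^{-CT/d}\qquad\text{whenever }|\lambda-\pi/2|\le\delta.\tag{5}$$

The Fourier series of $\mathsf{sign}(\cos\vartheta)$ consists of terms $\pm\frac4{\pi j}\cos j\vartheta$ with $j$ odd. Its partial sum of degree $d$ has squared $L^2$ error $O(1/d)$, and equals $u(T\cos\vartheta)$ for an odd polynomial $u$ of degree at most $d$. Let $\rho(z)=\mathsf{sign}(z)u(z)-1$. Substituting $z=T\cos\vartheta$ gives $\mathbb E[\rho^2\,\mathbf 1_{|z|\le T}]=O(T/d)$. Moreover, $\Pr[|z|>T]\le1/d$, and
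$$\sin(\lambda(1+\rho))=\cos\big((\lambda-\pi/2)+\lambda\rho\big)\ge1-\delta^2-\lambda^2\rho^2.$$
Hence $\varphi(\lambda)\ge1-O(T/d)$, which gives (5) once $d$ exceeds an absolute constant. For smaller $d$, take $u(z)=z$. The half-normal density is strictly decreasing, so $\varphi(\lambda)=\mathbb E\sin(\lambda|z|)>0$ for all $\lambda>0$. Then (5) follows by compactness.

Let $p(x)=\sum_{i\le m}u(x_i)$. As $u$ is odd, $\mathbb E[\chi^\gamma e^{\mathrm i\lambda p}]=(\mathrm i\varphi(\lambda))^m$. Fix a smooth probability density $w$ supported on $[-1,1]$, and set
$$\Phi(y)=\int w(v)\,e^{\mathrm i(\pi/2+\delta v)y}\,dv.$$
By (5), $|\mathbb E[\chi^\gamma\Phi(p)]|\ge e^{-CmT/d}$. The function $\Phi$ is $e^{\mathrm i\pi y/2}$ times a fixed Schwartz function of $\delta y$. Therefore
$$\int|\Phi'|=O(1/\delta),\qquad\Phi(y)=\frac12\int\Phi'(\tau)\,\mathsf{sign}(y-\tau)\,d\tau.$$
It follows that $|\langle\mathsf{sign}(p-\tau),\chi^\gamma\rangle|\ge c\,\delta\,e^{-CmT/d}$ for some $\tau$. Negate $p-\tau$ if necessary. ◀

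Both terms of the degree bound $O(d(r+\log(1/\epsilon)))$ in Theorem 1 are therefore needed when $n$ is large. The lifted parity of $rd$ variables is the product of the signs of $r$ monomials of degree $d$, which accounts for the first term. For $\epsilon\le c/d$, Lemma 11 gives a PTF whose projection has a Fourier coefficient larger than $\epsilon$ at degree $\Omega(d\log(1/\epsilon)/\sqrt{\log2d})$.

The same proof gives two refinements. If we allow $\pm\cos(\pi p/2)$ or $\pm\sin(\pi p/2)$ in place of a PTF, the prefactor $c\,d^{-1/2}$ is not needed. For the uniform distribution on $[-1,1]^n$ we can take $T=1$, so for that distribution and $\epsilon\le c/d$ the degree bound is optimal up to a constant factor.

## 5 Agnostic Learning on Lifted Distributions

Let $\mathcal C_{r,d}$ be the set of $\{-1,1\}$-valued functions in $\mathcal F_{r,d}$. An agnostic learner for $\mathcal C_{r,d}$ must output, with probability at least $2/3$, a hypothesis with error at most $\inf_{f\in\mathcal C_{r,d}}\Pr[f(x)\ne y]+\epsilon$. We count the time to evaluate the hypothesis as part of the running time, and we assume $n\ge2$.

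We use $L^1$ polynomial regression in the following form, which is what the proof of [8, Theorem 5] establishes.

▶ **Fact 2** ([8])**.** *Given examples $(s,y)$ from any distribution on $\{-1,1\}^n\times\{-1,1\}$, one can find in time $\mathsf{poly}(n^t,1/\epsilon)$, with probability at least $2/3$, a hypothesis with error at most $\frac12\min_{\deg q\le t}\mathbb E|q(s)-y|+\epsilon$.*

▶ **Theorem 12.** *On lifted distributions, $\mathcal C_{r,d}$ is agnostically learnable to excess error $\epsilon$ in time $n^{O(d(r+\log(1/\epsilon)))}$.*

**Proof.** Discard the magnitudes and apply Fact 2 with accuracy $\epsilon/2$ to the examples $(s,y)$, where $s=\mathsf{sign}(x)$. Let $f\in\mathcal C_{r,d}$. The label is independent of $x$ given $s$, so $\mathbb E[f(x)y]=\mathbb E[f^\downarrow(s)y]$. As $|f^\downarrow|\le1$,
$$\Pr[f(x)\ne y]=\tfrac12\big(1-\mathbb E[f^\downarrow(s)y]\big)=\tfrac12\,\mathbb E|f^\downarrow(s)-y|.$$
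By Theorem 9, some polynomial $q$ of degree $t=O(d(r+\log(1/\epsilon)))$ satisfies $\|q-f^\downarrow\|_1\le\epsilon$. Hence $\frac12\mathbb E|q(s)-y|\le\Pr[f(x)\ne y]+\epsilon/2$. ◀

For the lower bound we use the hardness assumption of [12].

▶ **Assumption 1.** *For some constant noise rate $\eta<1/2$, recovering a parity of at most $k$ out of $n$ variables from uniform noisy examples requires time $n^{\Omega(k)}$.*

▶ **Theorem 13.** *Under Assumption 1, there is a constant $c_1>0$ such that for all fixed $r,d\ge1$ and $\epsilon\le c_1/d$, agnostically learning $\mathcal C_{r,d}$ on lifted distributions requires time*
$$n^{\Omega\left(d\left(r+\log(1/\epsilon)/\sqrt{\log2d}\right)\right)}.$$
*The bound for $r=1$ holds already for the class of degree $d$ PTFs.*

**Proof.** Let $k$ be the larger of $rd$ and $\lfloor c\,d\log(1/\epsilon)/\sqrt{\log2d}\rfloor$, for a small constant $c$. We claim that for every $S$ with $|S|\le k$, some member of $\mathcal C_{r,d}$ that depends only on the variables in $S$ has correlation at least $4\epsilon/(1-2\eta)$ with $\chi_S^\gamma$. If $|S|\le rd$, we take $\chi_S^\gamma$ itself, which is a PTF when $r=1$. Otherwise Lemma 11 gives a PTF with correlation $\Omega(d^{-1/2}\sqrt\epsilon)=\Omega(\epsilon/\sqrt{c_1})$. Both suffice when $c_1$ is small.

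The rest is the reduction of [12, Lemma 6]. Given noisy examples of an unknown $\chi_S$, lift them, delete coordinate $j$ and run the learner. The distribution it sees is lifted. If $j\notin S$, the best function in the class has error at most $1/2-2\epsilon$, so a successful run reaches error at most $1/2-\epsilon$. If $j\in S$, the label is uniform and independent of the example, so every hypothesis has error $1/2$.

We distinguish the two cases by making $O(\log n)$ runs and testing each hypothesis on $O(\epsilon^{-2}\log n)$ fresh examples. Doing so for every $j$ recovers $S$. The total time exceeds the learner's by a factor $\mathsf{poly}(n,1/\epsilon)$, and Assumption 1 gives the bound. ◀

## 6 Conclusion and Open Problems

Averaging over orthants turns any bounded function of a few low-degree polynomials into a function with an exponentially decaying Fourier tail. Under Assumption 1, this determines the strength of the Gaussian lift against PTFs of any fixed degree: for small $\epsilon$, the hardest lifted instances take time $n^{\Theta(\log(1/\epsilon))}$, and sparse parities already produce them.

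Two questions remain. The factor $\sqrt{\log2d}$ between our bounds comes from the unbounded support of the Gaussian. Also, Claim 1 uses the fact that a coordinate changes sign only twice on each circle, which can fail for other ways of encoding a bit.

▶ **Question 3.** *For $m$ much larger than $d$, is the best correlation of a degree $d$ PTF with $\chi^\gamma$ equal to $\exp(-\Theta(m\sqrt{\log2d}/d))$?*

▶ **Question 4.** *Does Theorem 9 hold, with absolute constants, when $\mathsf{sign}$ is replaced by an arbitrary function from $\mathbb R$ to $\{-1,1\}$ with Gaussian mean zero?*

## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.
2. L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45(2):204–232, 1992.
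3. I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6:273–285, 1972.
4. E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, and E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
5. I. Diakonikolas and D. M. Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788, 2026.
6. I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. In *COLT*, 2021. arXiv:2102.04401.
7. I. Diakonikolas, D. M. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*, 2023.
8. A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6):1777–1805, 2008.
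9. D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 20(2):389–412, 2011.
10. N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.
11. N. Kayal, N. Limaye, C. Saha, and S. Srinivasan. An exponential lower bound for homogeneous depth four arithmetic formulas. In *FOCS*, 2014.
12. A. Klivans and P. Kothari. Embedding hard learning problems into Gaussian space. In *APPROX/RANDOM*, pages 793–809, 2014.
13. X. Li. More on correlation bounds for polynomials. arXiv:2612.35847, 2026.
14. N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.
15. Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
16. L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
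17. A. Tal. Tight bounds on the Fourier spectrum of $\mathsf{AC}^0$. In *CCC*, 2017.
18. S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
19. E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing*, 4:137–168, 2008.
20. A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
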